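# Extending Classes of Languages without a Coarsest Code: Polynomial Time Identification from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakatsuki, Tomita and Yamada showed that $k$-definite regular languages remain polynomial time identifiable from positive data when encoded by an unknown strict prefix code, and likewise by an unknown strict suffix code. We ask what happens when the two extensions are applied in turn, any number of times. Their method then fails, since a coarsest code need not exist. We prove that, for each fixed $k$, the resulting class is still polynomial time identifiable in Yokomori's sense. The same holds for the larger class of *compressed* codes, those contained in no subgroup of the free group with fewer generators. Our algorithm never overgeneralizes and has characteristic samples of polynomial size. Its conjectures are given by linear algebra and weighted automata. Conjectures consisting of an automaton and a code can be obtained by a delayed search, for which we prove only Yokomori's bounds. In contrast, over growing alphabets, prefix codes with words of length at most two force exponentially many errors of prediction.

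## 1 Introduction

Gold [9] introduced identification in the limit and showed that positive data do not suffice for the regular languages. Among the subclasses for which they do suffice are Angluin's reversible languages [1] and the strictly locally testable languages [7]. To measure efficiency, Pitt [15] bounded both the update time and the number of errors of prediction. Yokomori [18] adapted this criterion to positive data and proved that strictly deterministic automata meet it. De la Higuera [10] proposed bounding the size of a characteristic sample instead.

A class $\mathcal L$ can be enlarged to a class $\mathcal C(\mathcal L,\mathcal X)$ by replacing its symbols with the words of an unknown code from $\mathcal X$. Kobayashi and Yokomori [14] obtained identifiability results for homomorphic images of reversible languages. The work closest to ours is that of Wakatsuki, Tomita and Yamada [17]. Their algorithm finds the *coarsest* code factorizing the examples, decodes the examples, and calls a learner for $\mathcal L$. They obtain polynomial bounds for $\mathcal C(\mathcal{DR}_k,\mathcal{SP})$ and $\mathcal C(\mathcal{DR}_k,\mathcal{SS})$. Here $\mathcal{DR}_k$ is the class of $k$-definite regular languages, and $\mathcal{SP}$ and $\mathcal{SS}$ are the classes of strict prefix and strict suffix codes.

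These are two different extensions, so one may ask whether they can be combined. Is
$$\mathcal C(\cdots\mathcal C(\mathcal C(\mathcal{DR}_k,\mathcal{SP}),\mathcal{SS})\cdots,\mathcal{SP})$$
polynomial time identifiable when the number and the directions of the layers are unknown? The framework of [17] cannot decide this, because coarsest codes fail to exist in every class containing both $\mathcal{SP}$ and $\mathcal{SS}$ (Proposition 1).

We answer the question affirmatively for each fixed $k$. The learner makes at most $(ml+l+2)^{k+1}$ errors, whatever the number of layers, where $m$ is the size of the alphabet and $l$ is the length of the longest example. With a larger polynomial, the result extends to all compressed codes (Theorems 1–3). These also include every two-word code and every code with linearly independent Parikh vectors. The extension does not reach all prefix codes, even those with words of length at most two, when the alphabet may grow (Theorem 4).

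The main observation is that decoding a compressed code is a *linear* operation on suitable coordinates of the examples. Consequently, any string satisfying all equations of degree at most $k+1$ that hold on the examples belongs to the target. The learner can draw this conclusion without knowing the code.

Several ingredients come from elsewhere. Learning by linear spans of feature vectors is the method of planar languages [3]. Saarela [16] applied linear algebra over polynomials to word equations, and low-degree equations play a similar role in counting 2-level polytopes [5]. For general compressed codes we rely on a theorem of Jaikin-Zapirain [12] and an algorithm of Ivanyos, Qiao and Subrahmanyam [11]. Neither is needed for compositions of strict codes.

## 2 Definitions

### 2.1 Basic Definitions and Notation

Alphabets are finite subsets of a fixed countable ordered set. We write $\mathrm{alph}(S)$ for the set of symbols occurring in $S$, $\|S\|$ for the total length of its strings, and $\chi_S$ for its characteristic function.

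A *code* is a finite set $X\subseteq\Sigma^+$ such that each string of $X^*$ has a unique factorization over $X$. It is a *strict prefix* (*strict suffix*) code iff its words have distinct first (last) symbols.

Transition functions of deterministic finite automata (DFAs) may be partial.

**Definition 1** ([17]). Let $k\ge1$. A DFA is *$k$-definite* (a $k$-DDFA) iff any two paths with the same label of length $k$ end in the same state. It is *restricted strictly deterministic* (an RSDA) iff each symbol labels at most one transition. The corresponding classes of languages are $\mathcal{DR}_k$ and $\mathcal{RSR}$. □

Every RSDA is a $k$-DDFA. A $k$-DDFA over $m$ symbols has at most $\sum_{j\le k}m^j\le(m+1)^k$ reachable states.

**Definition 2** ([17]). The class $\mathcal C(\mathcal L,\mathcal X)$ consists of the languages $\varphi(K)$, where $K\in\mathcal L$ and $\varphi$ is a morphism mapping $\mathrm{alph}(K)$ bijectively onto a code $X\in\mathcal X$. If $K=L(M)$, we represent $\varphi(K)$ by the pair $(M,\varphi)$. □

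A *weighted automaton* $A=(\alpha,\mu,\beta)$ of dimension $h$ consists of a row vector $\alpha$, a morphism $\mu$ into $h\times h$ matrices, and a column vector $\beta$. It computes $f_A(w)=\alpha\mu(w)\beta$, and we put $L(A)=\{w\mid f_A(w)\ne0\}$. Weights are rational unless stated otherwise.

We use the following standard facts [2]. Dimensions add under sums and multiply under pointwise products. Equivalence is decidable in polynomial time. The least dimension of an automaton for $f$ is the rank of the *Hankel matrix* $(f(uv))_{u,v}$. Moreover:

**(Z)** If $A$ has dimension $h$ and $f_A$ vanishes on all strings shorter than $h$, then $f_A=0$.

Fact (Z) holds over any skew field. Indeed, the left spans of $\{\alpha\mu(w)\mid |w|\le j\}$ grow strictly with $j$ until they become stationary.

Suppose $M$ has $q$ states. Replacing each transition on $b$ by a path spelling $\varphi(b)$ gives an unambiguous automaton. Hence $\chi_{\varphi(L(M))}$ has a weighted automaton of dimension at most
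$$q\,(1+\|X\|-|X|).\tag{1}$$

### 2.2 Polynomial Time Identification in the Limit from Positive Data

A *positive presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose range is $L$. A learner outputs a conjecture $H_i$ after reading $w_i$. It *identifies* $L$ iff, on every positive presentation, its conjectures are eventually constant and denote $L$. It makes an *implicit error of prediction* whenever $w_{i+1}\notin L(H_i)$.

**Definition 3** (Yokomori [18]). A class is *polynomial time identifiable in the limit from positive data* iff some learner identifies each of its members within the following bounds, where $n$ is the size of the target representation.

1. The time for computing $H_i$ is polynomial in $n$ and the total length of $w_1,\dots,w_i$. (We count an empty example as one symbol.)
2. The number of implicit errors up to step $i$ is polynomial in $n$ and $l=\max_{j\le i}|w_j|$. □

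Throughout, $k$ is fixed. For a target $L$ we put $\Sigma=\mathrm{alph}(L)$ and $m=|\Sigma|\le n$. The learner is not told $\Sigma$ or $n$.

## 3 Language Classes Extended by Using Compressed Codes

Let $\varphi$ map an alphabet $\Sigma'$ bijectively onto a code $X$, and let $X'$ be a code over $\Sigma'$. The code $\varphi(X')$ is called a *composition* of $X$ and $X'$.

**Definition 4.** The class $\mathcal{ALT}$ of *alternating codes* is the smallest class that contains $\mathcal{SP}\cup\mathcal{SS}$ and is closed under composition. □

Thus all iterated extensions of $\mathcal L$ by $\mathcal{SP}$ and $\mathcal{SS}$ lie in $\mathcal C(\mathcal L,\mathcal{ALT})$.

A code $Y\in\mathcal X$ with $S\subseteq Y^*$ is *coarsest* for $S$ iff $Y\subseteq X^*$ for every $X\in\mathcal X$ with $S\subseteq X^*$. Condition 2 of [17] requires such a code whenever some member of $\mathcal X$ factorizes $S$. The obstruction below is an instance of the known fact that finitely generated free submonoids can have an infinitely generated intersection (see [13]).

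**Proposition 1.** No class of codes containing $\mathcal{SP}\cup\mathcal{SS}$ satisfies Condition 2 of [17].

Proof: The set $S=a(ba)^*$ is factorized by $\{a,ba\}\in\mathcal{SP}$ and by $\{a,ab\}\in\mathcal{SS}$. Every word of a coarsest code $Y$ would therefore end and begin with $a$. No string of $S$ contains $aa$, so $S\subseteq Y$. This contradicts the finiteness of $Y$. □

We regard $\Sigma^*$ as a subset of the free group $F(\Sigma)$. The following term is taken from the theory of free groups [4].

**Definition 5.** A finite set $X\subseteq\Sigma^+$ is *compressed* iff it is contained in no subgroup of $F(\Sigma)$ generated by fewer than $|X|$ elements. The class of compressed sets is denoted by $\mathcal{CP}$. □

A compressed set is a free basis of the subgroup it generates, so it is a code.

For $w\in\Sigma^*$ and $a\in\Sigma$, the *Fox derivative* [6] is the noncommutative polynomial
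$$\partial_a w=\sum_{w=uav}u\ \in\mathbb Q\langle\Sigma\rangle .$$
Let $\partial w$ be the row vector $(\partial_aw)_{a\in\Sigma}$. Then $\partial(uv)=\partial u+u\,\partial v$. For a finite set $S$, let $J_S$ be the matrix with rows $\partial s$ $(s\in S)$.

If $X$ is a code and $w=x_1\cdots x_r$ with $x_j\in X$, the product rule gives
$$\partial w=\sum_{x\in X}C_{w,x}\,\partial x,\qquad C_{w,x}=\sum_{j:\,x_j=x}x_1\cdots x_{j-1}.\tag{2}$$
Note that $C_{w,x}\ne0$ iff $x$ occurs in the factorization of $w$.

Let $\mathbb D\supseteq\mathbb Q\langle\Sigma\rangle$ be the free skew field, and let $\mathrm{rk}$ denote left row rank over $\mathbb D$. A *weighting* of dimension $e$ is a morphism $\rho:\Sigma^*\to\mathrm{GL}_e(\mathbb Q)$. We extend it linearly to polynomials and apply it to matrices entry by entry. The *trivial* weighting has $e=1$ and constant value $1$.

We quote three results.

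**Proposition 2** (Amitsur and Cohn; see [8, 11]). For a matrix $J$ over $\mathbb Q\langle\Sigma\rangle$, $\mathrm{rk}\,J$ is the maximum of $\mathrm{rank}\,\rho(J)/e$ over all $e$ and all weightings $\rho$ of dimension $e$. □

**Proposition 3** (Jaikin-Zapirain [12], Corollary 1.2). For a subgroup $P\le F(\Sigma)$ with a finite basis $X$, the following are equivalent.

1. No subgroup containing $P$ has rank less than $|X|$.
2. For every finitely generated $P'\le F(\Sigma)$, the rank of $P\cap P'$ is at most that of $P'$.
3. $\mathrm{rk}\,J_X=|X|$. □

Condition 3 is the $L^2$-independence of [12], written in the bases $X$ and $\Sigma$.

**Proposition 4** (Ivanyos, Qiao and Subrahmanyam [11], Theorem 1.5). Let $N_0,\dots,N_m$ be square rational matrices. Let $r$ be the maximum of $\mathrm{rank}(\sum_jN_j\otimes R_j)/e$ over all $e$ and all rational $e\times e$ matrices $R_j$. Matrices $R_j$ attaining this maximum, with $e\le r+1$, can be computed in deterministic polynomial time. □

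Hence a compressed code $X$ satisfies $\mathrm{rk}\,J_X=|X|$. Conversely, suppose $\mathrm{rk}\,J_X=|X|$ and $X$ lies in the subgroup generated by $Y$. The product rule, which extends to $F(\Sigma)$, puts the rows of $J_X$ in the left span of those of $J_Y$. So $|Y|\ge|X|$, and $X$ is compressed.

It follows that subsets of compressed codes are compressed, and that a compressed code contained in $\Delta^+$ has at most $|\Delta|$ words.

**Lemma 1.**

1. If $X\in\mathcal{ALT}$, then $J_X$ has full row rank over $\mathbb Q(t)$ after every substitution $a\mapsto t^{\omega(a)}$ with positive integers $\omega(a)$. In particular, $\mathcal{ALT}\subseteq\mathcal{CP}$.
2. $\mathcal{CP}$ contains every two-word code, and every finite set whose Parikh vectors are linearly independent.
3. $\mathcal{CP}$ is closed under composition.

Proof: (1) Extend $\omega$ additively to strings. For $X\in\mathcal{SP}$, setting $t=0$ gives the incidence matrix of words and their first symbols, which has full row rank.

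For $X\in\mathcal{SS}$, multiply row $x$ by $t^{-\omega(x)}$ and column $a$ by $t^{\omega(a)}$. The $(x,a)$ entry becomes $\sum_{x=uav}t^{-\omega(v)}$. Setting $t^{-1}=0$ gives the incidence matrix of words and their last symbols.

For a composition, (2) gives $J_{\varphi(X')}=\varphi(J_{X'})J_X$. On the first factor, the substitution acts as $b\mapsto t^{\omega(\varphi(b))}$. By induction both factors have full row rank, and so does their product.

Finally, some nonzero rational value of $t$ preserves the rank. Proposition 2 then gives $\mathrm{rk}\,J_X=|X|$.

(2) Two words in a cyclic subgroup commute, so they do not form a code. For the second assertion, the trivial weighting turns $J_X$ into the matrix of Parikh vectors.

(3) Let $X,X'\in\mathcal{CP}$, let $P$ be generated by $X$, and let $P'\supseteq\varphi(X')$ be a finitely generated subgroup. Since $\varphi$ extends to an isomorphism from $F(\Sigma')$ onto $P$, the subgroup $P\cap P'$ has rank at least $|X'|$. By Proposition 3, so does $P'$. □

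A weighting $\rho$ of dimension $e$ is *optimal for $S$* iff $\mathrm{rank}\,\rho(J_S)=e\cdot\mathrm{rk}\,J_S$.

**Lemma 2.** Given a finite set $T\subseteq\Sigma^+$, one can compute in polynomial time the number $\mathrm{rk}\,J_T$ and a weighting optimal for $T$ of dimension at most $\|T\|+|T|+1$.

Proof: We use the usual linearization. Index the positions in $T$ by pairs $(w,p)$ with $1\le p\le|w|$, and let $w[p]$ be the symbol at such a position. Define matrices whose only nonzero entries are
$$U_{(w,p),(w,p+1)}=w[p],\qquad V_{(w,p),\,w[p]}=1,\qquad W_{w,(w,1)}=1 .$$
Then $U$ is nilpotent and $W(I-U)^{-1}V=J_T$. Taking a Schur complement in
$$N=\begin{pmatrix}I-U&V\\ W&0\end{pmatrix}$$
gives $\mathrm{rank}\,\rho(N)=e\|T\|+\mathrm{rank}\,\rho(J_T)$ for every weighting $\rho$ of dimension $e$.

Pad $N$ with zeros to make it square, write $N=N_0+\sum_aaN_a$, and apply Proposition 4. We obtain $r\le\|T\|+|T|$, a dimension $e\le r+1$, and matrices $R_0$ and $R_a$.

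Add $\lambda I$ to each of these matrices. Their determinants, and a suitable minor of order $re$, are nonzero polynomials in $\lambda$. Their degrees sum to at most $(r+m+1)e$. So some integer $\lambda$ between $0$ and this bound makes all the matrices invertible while preserving the rank.

With the perturbed matrices, put $\rho(a)=R_aR_0^{-1}$, and put $\rho(a)=I$ for $a\notin\mathrm{alph}(T)$. This weighting maximizes $\mathrm{rank}\,\rho(N)/e$, and hence also $\mathrm{rank}\,\rho(J_T)/e$. By Proposition 2 it is optimal, and $\mathrm{rk}\,J_T=r-\|T\|$. □

## 4 Identification Algorithm

Fix a weighting $\rho$ of dimension $e$, and put $\rho_t(w)=t^{|w|}\rho(w)$. For a symbol $a$ and an integer $p\ge0$, let $Z_{a,p}(w)$ be the coefficient of $t^p$ in $\rho_t(\partial_aw)$. That is,
$$Z_{a,p}(w)=\begin{cases}\rho(u)&\text{if }w=uav\text{ with }|u|=p,\\ 0&\text{otherwise.}\end{cases}$$
Let $E_p(w)$ be $1$ if $|w|=p$ and $0$ otherwise.

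Let $z(w)$ be the vector consisting of all entries of the matrices $Z_{a,p}(w)$ and all numbers $E_p(w)$. Let $\Phi_\rho(w)$ be the vector of all monomials of degree at most $k+1$ in the coordinates of $z(w)$.

**Definition 6.** The *closure* of a finite set $S$ is
$$\mathrm{cl}_\rho(S)=\{w\mid\Phi_\rho(w)\in\mathrm{span}_{\mathbb Q}\,\Phi_\rho(S)\}.\qquad\square$$

If $w\in\mathrm{cl}_\rho(S)$, then every polynomial of degree at most $k+1$ that vanishes on $z(S)$ also vanishes at $z(w)$. In particular, $w$ uses only symbols of $S$ and has the same length as some string of $S$.

For strings of length at most $l$ over $m$ symbols, the number of coordinates of $\Phi_\rho$ that can be nonzero is at most
$$\Gamma(e,m,l)=(e^2ml+l+2)^{k+1}.$$

The closure is finite, so the algorithm also needs a way to generalize to long strings. It uses two functions.

The function WEIGHT receives a list of strings. It scans the list and keeps each string whose row $\partial w$ is independent over $\mathbb D$ of the rows already kept. It then returns the weighting given by Lemma 2 for the kept list $T$, or the trivial weighting if $T$ is empty. The result depends only on $T$, and $|T|\le m$. Since the rows of $J_T$ span all the rows, the result is optimal for the whole list.

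The function GENERALIZE builds candidate automata by the classical Hankel construction [2]. It keeps those whose short strings lie in the closure. Put
$$B(h,d)=2h^2(d+1)^{k+1}.$$

**Function** GENERALIZE$(S)$

```
begin
  Δ := alph(S);  l := the maximum length in S;  Λ := ∅;
  σ := WEIGHT(S in length-lexicographic order);
  g := the characteristic function of cl_σ(S);
  for b := 0 to l do
    U := the prefixes of strings of S having length at most b;
    V := the suffixes of strings of S having length at most b;
    if the matrix (g(uv)), u ∈ U, v ∈ V, is nonzero then
      choose a nonsingular submatrix G = (g(u_i v_j)) of maximum order h;
      α := (g(v_j))_j G⁻¹;   β := (g(u_i))_i;
      μ(a) := (g(u_i a v_j))_{i,j} G⁻¹ for each a ∈ Δ;
      A := (α, μ, β);
      if f_A² = f_A and every string of L(A) shorter than B(h,|Δ|)
         is in cl_σ(S) then Λ := Λ ∪ {A} fi
    fi
  od
  return Λ
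end
```

A conjecture is a triple $H=(\rho,S,\Lambda)$. It denotes the language
$$L(H)=\mathrm{cl}_\rho(S)\cup\bigcup_{A\in\Lambda}L(A).$$

**Identification Algorithm** $\mathcal A_k$
**Input:** a positive presentation $w_1,w_2,\dots$ of a language in $\mathcal C(\mathcal{DR}_k,\mathcal{CP})$
**Output:** a sequence of conjectures $H_1,H_2,\dots$

```
begin
  S_0 := ∅;  let H_0 denote ∅;  i := 1;
  repeat (forever)
    read w_i;  S_i := S_{i-1} ∪ {w_i};
    if w_i ∈ L(H_{i-1}) then H_i := H_{i-1}
    else H_i := (WEIGHT(w_1, ..., w_i), S_i, GENERALIZE(S_i)) fi
    output H_i;  i := i + 1
end
```

Let $\mathcal A_k^0$ be the simpler algorithm in which WEIGHT always returns the trivial weighting.

### 4.1 Correctness of the Identification Algorithm

In this subsection $L=\varphi(L(M))$ is nonempty, $M$ is a $k$-DDFA, and the code $X$ of $\varphi$ is compressed. Statements about $\mathcal A_k^0$ assume in addition that $X$ is alternating.

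The next lemma is the key step.

**Lemma 3.** Let $S\subseteq L$ be finite. Suppose that (a) $\rho$ is optimal for $S$, or that (b) $X$ is alternating and $\rho$ is trivial. Then $\mathrm{cl}_\rho(S)\subseteq L$.

Proof: *Step 1: two kernels coincide.* By (2) we have $J_S=CJ_X$, where $C=(C_{s,x})_{s\in S,\,x\in X}$. We claim that $\rho_t(C)$ and $\rho_t(J_S)$ have the same left kernel over $\mathbb Q(t)$.

In case (b), $\rho_t(J_X)$ has full row rank by Lemma 1, which proves the claim.

In case (a), $\mathrm{rk}\,C=\mathrm{rk}\,J_S$ because $J_X$ has full row rank over $\mathbb D$. Choose a nonzero rational value of $t$ that preserves the rank of $\rho_t(C)$, and apply Proposition 2 to the resulting weighting. This gives the first inequality in
$$\mathrm{rank}\,\rho_t(C)\le e\cdot\mathrm{rk}\,C=e\cdot\mathrm{rk}\,J_S=\mathrm{rank}\,\rho(J_S)\le\mathrm{rank}\,\rho_t(J_S).$$
The kernel of $\rho_t(C)$ is contained in that of $\rho_t(J_S)$, so the claim follows.

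*Step 2: decoding is linear.* A *tile* is a pair $(x,p)$ with $x\in X$ and $p\ge0$. It places the word $x$ on positions $p+1,\dots,p+|x|$. A string $s\in X^*$ *contains* this tile iff its factorization has the factor $x$ on these positions.

Let $Y_{x,p}(s)$ be the coefficient of $t^p$ in $\rho_t(C_{s,x})$. It is zero unless $s$ contains $(x,p)$.

Suppose that $\sum_{s\in S}c_sz(s)=0$ with rational $c_s$. Then the block row $(c_sI)_{s\in S}$ annihilates $\rho_t(J_S)$. By Step 1 it annihilates $\rho_t(C)$, so $\sum_sc_sY_{x,p}(s)=0$ for every tile. Hence there are matrices $\widehat Y_{x,p}$ of linear forms in $z$ such that
$$\widehat Y_{x,p}(z(s))=Y_{x,p}(s)\qquad(s\in S).$$

Now let $w\in\mathrm{cl}_\rho(S)$. For all $a$ and $q$ we have
$$Z_{a,q}(w)=\sum_{x\in X}\sum_{p=0}^{q}\widehat Y_{x,p}(z(w))\,Z_{a,q-p}(x).\tag{3}$$
Indeed, this equation is linear in $z(w)$, and by (2) it holds for every string of $S$.

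*Step 3: $w$ is factorized by $X$.* Let $\Theta$ be the set of tiles with $\widehat Y_{x,p}(z(w))\ne0$. We claim:

> (∗) Any at most $k+1$ tiles of $\Theta$ are contained in a single $s\in S$. Any at most $k$ tiles of $\Theta$ are contained in a single $s\in S$ with $|s|=|w|$.

For each of the given tiles, choose an entry of $\widehat Y_{x,p}$ that is nonzero at $z(w)$. Multiply these entries, including the further factor $E_{|w|}$ for the second assertion. The product has degree at most $k+1$ and is nonzero at $z(w)$. It is therefore nonzero at some $z(s)$ with $s\in S$, which proves (∗).

Since $k+1\ge2$, distinct tiles of $\Theta$ occupy disjoint sets of positions. A nonzero matrix $Z_{a,q-p}(x)$ is invertible. So a term of (3) is nonzero exactly when its tile belongs to $\Theta$ and places $a$ at position $q+1$. There is at most one such term.

Thus $w$ has $a$ at position $q+1$ iff a tile of $\Theta$ places it there. In other words, $\Theta$ is the set of tiles of a factorization $w=\varphi(b_1)\cdots\varphi(b_r)$.

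*Step 4: $M$ accepts $b_1\cdots b_r$.* If $r\le k$, then $w\in S$ by the second part of (∗). Let $r>k$. The first $k$ tiles begin a string of $S$, so $M$ has a run on $b_1\cdots b_k$.

Suppose that $M$ has a run on $b_1\cdots b_j$, where $k\le j<r$. By (∗), some accepted string contains the factor $b_{j-k+1}\cdots b_{j+1}$. Since $M$ is $k$-definite, the two runs are in the same state after $b_{j-k+1}\cdots b_j$. Our run can therefore be continued by $b_{j+1}$.

Finally, the second part of (∗) gives an accepted string ending in $b_{r-k+1}\cdots b_r$. So our run ends in a final state, and $w\in L$. □

We next justify the test in GENERALIZE. The difficulty is that the learner has no bound on the lengths of the code words.

**Lemma 4.** Let $A$ be a weighted automaton of dimension $h$. Every row $\partial w$ with $w\in L(A)$ lies in the left $\mathbb D$-span of the rows $\partial u$ with $u\in L(A)$ and $|u|<2h$.

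Proof: Let $\xi$ be a column vector over $\mathbb D$ annihilated by all these rows $\partial u$. By the product rule,
$$w\mapsto\begin{pmatrix}w&(\partial w)\xi\\0&1\end{pmatrix}$$
is a morphism. Its Kronecker product with $\mu$ gives an automaton over $\mathbb D$ of dimension $2h$ computing $f_A(w)\,(\partial w)\xi$. By (Z), this function is zero. So $(\partial w)\xi=0$ for every $w\in L(A)$ and every such $\xi$, which proves the lemma. □

**Lemma 5.** Let $A$ be a weighted automaton of dimension $h$ over $\Delta\subseteq\Sigma$. If $L$ contains every string of $L(A)$ shorter than $B(h,|\Delta|)$, then $L(A)\subseteq L$.

Proof: Put $d=|\Delta|$, $B=B(h,d)$, and $X'=\{x\in X\cap\Delta^+\mid|x|<2h\}$. Then $|X'|\le d$ and $B\ge2h$.

Every $u\in L(A)$ with $|u|<2h$ lies in $L$, and hence in $X'^*$. By (2) and Lemma 4, all rows $\partial w$ with $w\in L(A)$ lie in the span of $\{\partial x\mid x\in X'\}$.

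The rows of $J_X$ are independent. So for $w\in L(A)\cap L$, equation (2) forces $C_{w,x}=0$ whenever $x\notin X'$. Therefore
$$L(A)\cap L\subseteq L',\qquad\text{where }L'=L\cap X'^*.$$

Deleting the other symbols from $M$ gives a $k$-DDFA for $\varphi^{-1}(L')$ with at most $(d+1)^k$ reachable states. By (1), $\chi_{L'}$ has an automaton of dimension at most
$$(d+1)^k\bigl(1+d(2h-2)\bigr)\le2h(d+1)^{k+1}-1 .$$
Hence $f_A\cdot(1-\chi_{L'})$ has an automaton of dimension at most $B$. This function vanishes on all strings shorter than $B$, so it is zero by (Z). Thus $L(A)\subseteq L'\subseteq L$. □

**Lemma 6.** There is a set $S_L\subseteq L$, of total length polynomial in $n$, with the following property. For every finite $S$ with $S_L\subseteq S\subseteq L$, the set GENERALIZE$(S)$ contains an automaton computing $\chi_L$.

Proof: Let $h$ be the rank of the Hankel matrix of $\chi_L$, and put $B=B(h,m)$. By (1), $h=O(n^2)$. We take $S_L=T_1\cup T_2\cup T_3$, where the three sets are as follows.

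Let $T_1$ be the list kept by the greedy scan of all of $L$ in length-lexicographic order. It has at most $m$ strings, and by Lemma 4 each is shorter than $2h$. Its rows span all $\partial w$ with $w\in L$, so $\mathrm{alph}(T_1)=\Sigma$. The scan of any $S$ with $T_1\subseteq S\subseteq L$ keeps exactly $T_1$. So the weighting $\sigma$ is the same for all such $S$, and its dimension is at most $2hm+1$. (For $\mathcal A^0_k$ it is trivial in any case.)

Let $T_2\subseteq L$ consist of strings shorter than $B$ whose vectors $\Phi_\sigma$ form a basis for the span of all $\Phi_\sigma(w)$ with $w\in L$ and $|w|<B$. Then $|T_2|\le\Gamma(2hm+1,m,B)$.

The rows of the Hankel matrix indexed by strings shorter than $h$ span all rows, by the argument for (Z). The same holds for the columns. So there is a nonsingular $h\times h$ submatrix $(\chi_L(u'_iv'_j))$ with all $|u'_i|,|v'_j|<h$. Some term of its determinant is nonzero, so after renumbering we have $u'_iv'_i\in L$ for all $i$. Let $T_3=\{u'_iv'_i\mid1\le i\le h\}$.

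The total length of $S_L$ is polynomial in $n$. Let $S_L\subseteq S\subseteq L$. By Lemma 3 and the choice of $T_2$, the function $g$ agrees with $\chi_L$ on all strings shorter than $B$.

Consider the round $b=\min\{h-1,l\}$. All strings on which the construction of $A$ evaluates $g$ have length at most $2h-1<B$. Since $T_3\subseteq S$, the matrix $G$ has order exactly $h$. Hence the Hankel rows of $u_1,\dots,u_h$ form a basis of the row space.

In this basis, the row of $w$ has coordinates $\gamma(w)=(\chi_L(wv_j))_jG^{-1}$. It follows that
$$\gamma(\varepsilon)=\alpha,\qquad\gamma(wa)=\gamma(w)\mu(a),\qquad\chi_L(w)=\gamma(w)\beta .$$
So $f_A=\chi_L$, and $A$ passes both tests. □

**Theorem 1.** The algorithm $\mathcal A_k$ identifies $\mathcal C(\mathcal{DR}_k,\mathcal{CP})$ in the limit from positive data, and $\mathcal A^0_k$ identifies $\mathcal C(\mathcal{DR}_k,\mathcal{ALT})$. In both cases, every conjecture for a target $L$ satisfies $S_i\subseteq L(H_i)\subseteq L$.

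Proof: The first inclusion is immediate, and the second follows from Lemmas 3 and 5.

By Lemma 6, a conjecture computed after $S_L$ has been read denotes $L$, and it is never changed. So there are only finitely many changes. The last conjecture contains every example and is contained in $L$. Hence it denotes $L$. □

### 4.2 Time Analysis of the Identification Algorithm

**[Time for Updating a Conjecture]** By Lemma 2, WEIGHT runs in polynomial time and returns a weighting of dimension $e\le ml+m+1$. Membership in a closure is decided by Gaussian elimination in dimension at most $\Gamma(e,m,l)$.

GENERALIZE builds at most $l+1$ automata, each of dimension $h\le\|S\|+1$. The condition $f_A^2=f_A$ is an equivalence test. It remains to test the strings of $L(A)$ shorter than $B=B(h,|\Delta|)$ without listing them.

For $|u|<B$, using the weighting $\sigma$, put
$$y(u)=\bigl(1,\ \sigma(u),\ (Z_{a,p}(u))_{a\in\Delta,\,p<B}\bigr),\qquad\Psi(u)=\alpha\mu(u)\otimes y(u)^{\otimes(k+1)} .$$
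These vectors have polynomial dimension and bit length.

Appending a symbol $a$ to $u$ multiplies $\sigma(u)$ by $\sigma(a)$ and copies $\sigma(u)$ into the block $Z_{a,|u|}$. So, for fixed $a$ and $|u|$, the vector $\Psi(ua)$ is a linear function of $\Psi(u)$.

Starting from $U_0=\{\varepsilon\}$, we can therefore compute sets $U_{j+1}\subseteq U_j\Delta$ such that $\Psi(U_{j+1})$ is a basis for the span of $\Psi(\Delta^{j+1})$.

For fixed $|u|$, the vector $f_A(u)\Phi_\sigma(u)$ is also a linear function of $\Psi(u)$. Hence
$$L(A)\cap\Delta^j\subseteq\mathrm{cl}_\sigma(S)\iff L(A)\cap U_j\subseteq\mathrm{cl}_\sigma(S).$$
The right-hand condition can be checked in polynomial time for all $j<B$.

**[The Number of Implicit Errors]** Each error causes an update. The list $T$ kept from $w_1,\dots,w_i$ only grows with $i$, so it takes at most $m+1$ values.

Consider the updates at which $T$ has one given value. They all use the same weighting $\rho$. Each of them after the first is caused by an example outside the closure computed at the preceding update. The vectors $\Phi_\rho$ of the examples causing these updates are therefore linearly independent. So there are at most $\Gamma(ml+m+1,m,l)$ such updates.

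For $\mathcal A_k^0$ the weighting never changes, and there are at most $\Gamma(1,m,l)$ updates in all. We have proved the following theorem.

**Theorem 2.** Fix $k\ge1$. The algorithms $\mathcal A_k$ and $\mathcal A_k^0$ update their conjectures in polynomial time.

1. On $\mathcal C(\mathcal{DR}_k,\mathcal{CP})$, the algorithm $\mathcal A_k$ makes at most $(m+1)\,\Gamma(ml+m+1,m,l)$ implicit errors.
2. On $\mathcal C(\mathcal{DR}_k,\mathcal{ALT})$, the algorithm $\mathcal A_k^0$ makes at most $(ml+l+2)^{k+1}$ implicit errors.
3. In both cases, each target has a sample of total length polynomial in $n$ such that every conjecture newly computed after this sample has been read is correct. □

**[Conjectures Consisting of an Automaton and a Code]** In [17], conjectures must be pairs $(M,\varphi)$. We can meet this requirement by a delaying argument of the kind discussed by Pitt [15].

**Theorem 3.** Let $\mathcal L$ be $\mathcal{RSR}$, or $\mathcal{DR}_k$ for a fixed $k$. Let $\mathcal X\subseteq\mathcal{CP}$ be a recursively enumerable class that contains every alphabet as a code. Then $\mathcal C(\mathcal L,\mathcal X)$ is polynomial time identifiable in the limit from positive data, with its own pairs $(M,\varphi)$ as conjectures.

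Proof: Run $\mathcal A_k$, taking $k=1$ for $\mathcal{RSR}$. For its current conjecture $H=(\rho,S,\Lambda)$ we have
$$\chi_{L(H)}=1-(1-\chi_{\mathrm{cl}_\rho(S)})\prod_{A\in\Lambda}(1-f_A).$$
The closure is a computable finite set, so it is decidable whether a given pair denotes $L(H)$.

Search through the pairs of the class for one that does. Perform one machine step of this search per example, and restart it whenever $H$ changes. Output the pair if it has been found. Otherwise output the one-state pair denoting $\mathrm{alph}(S_i)^*$.

Every output contains $L(H)$, so every error is also an error of $\mathcal A_k$. A pair found by step $i$ has size $O(i)$, so the update time remains polynomial. Once $H$ has converged to the target, the search eventually succeeds, and the output then stays fixed. □

The learner of Theorem 3 may overgeneralize while it searches. We claim no polynomial bound on the number of examples it reads before converging.

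## 5 Examples of Applications

The class $\mathcal{ALT}$ is recursively enumerable, and $\mathcal{CP}$ is decidable by Lemma 2. Lemma 1 and Theorem 3 now answer our question.

**Corollary 1.** For each fixed $k$, the classes $\mathcal C(\mathcal{DR}_k,\mathcal{ALT})$ and $\mathcal C(\mathcal{DR}_k,\mathcal{CP})$ are polynomial time identifiable in the limit from positive data. So are the corresponding extensions of $\mathcal{RSR}$. □

These classes contain languages that neither one-sided extension reaches, however large $k$ is.

**Example 1.** Let $X=\{abab,\ aca,\ b\}$. Start with $\{xy,y,z\}\in\mathcal{SP}$. Apply the strict suffix coding $(x,y,z)\mapsto(aba,b,ac)$, and then the strict prefix coding $(a,b,c)\mapsto(a,b,ca)$. The result is $X$, so $X^*\in\mathcal C(\mathcal{RSR},\mathcal{ALT})$.

Suppose that $X^*=\varphi(L(M))$ for a $k$-DDFA $M$, where the code $Y$ of $\varphi$ is in $\mathcal{SP}\cup\mathcal{SS}$. Clearly $b\in Y$. We also have $a\in Y$:

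- If $Y\in\mathcal{SP}$, its word beginning with $a$ is a common prefix of $abab$ and $aca$.
- If $Y\in\mathcal{SS}$, then $aba\in Y^*$, so its word ending with $a$ is a common suffix of $aba$ and $aca$.

Let $\varphi(a')=a$ and $\varphi(b')=b$. Then $M$ accepts $(a'b')^j$ iff $j$ is even. But $(a'b')^{2k}$ and $(a'b')^{2k+1}$ are both prefixes of an accepted string, and they have the same last $k$ symbols. So they reach the same state, which is a contradiction. □

We finish with two lower bounds. Both use the following standard observation.

Suppose that a learner identifies nonempty finite languages $L_1\subsetneq\dots\subsetneq L_N$. Present the strings of $L_1$ cyclically until the conjecture denotes $L_1$. Then give a string of $L_2-L_1$, continue with $L_2$ in the same way, and so on. This yields a presentation of $L_N$ with at least $N-1$ implicit errors.

First, take disjoint alphabets $\Sigma_1,\dots,\Sigma_{k+1}$, each of size $\lfloor m/(k+1)\rfloor$. Every subset of $\Sigma_1\cdots\Sigma_{k+1}$ is in $\mathcal{DR}_k$: take its prefix tree and merge the leaves that have the same last $k$ symbols. So $\lfloor m/(k+1)\rfloor^{k+1}-1$ errors can be forced with $l=k+1$. The exponent of $m$ in Theorem 2(2) is therefore optimal.

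Second, the codes cannot be arbitrary, even if they are very short prefix codes. Let $\mathcal P_2$ be the class of codes whose words have length at most two and in which no word is a proper prefix of another.

**Theorem 4.** Every learner that identifies $\mathcal C(\mathcal{RSR},\mathcal P_2)$ makes, for each $h\ge1$, at least $2^h-2$ implicit errors on some presentation of a target with $O(h)$ states and code words. The examples have length $2h-1$ and use at most $3h-1$ symbols. Hence this class, over unbounded alphabets, is not polynomial time identifiable in the limit from positive data, whatever the form of the conjectures.

Proof: Use the symbols $[0]_i$ and $[1]_i$ for $1\le i\le h$, and $c_i$ for $2\le i\le h$. For $v\in\{0,1\}^h$, put
$$W(v)=[v_1]_1\,c_2\,[v_2]_2\cdots c_h\,[v_h]_h .$$
For $u\ne0^h$, let $L_u=\{W(v)\mid v<u\}$, where the order is lexicographic. These $2^h-1$ finite languages form a strictly increasing chain.

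Fix $u$. Take states $p_1,\dots,p_h$ and $q_1,\dots,q_h$, with $p_1$ initial and $q_h$ final, and the following edges:

- $p_i\to p_{i+1}$ labelled $[u_i]_i\,c_{i+1}$, for $i<h$;
- $p_i\to q_i$ labelled $[0]_i$, whenever $u_i=1$;
- two edges $q_{i-1}\to q_i$ labelled $c_i[0]_i$ and $c_i[1]_i$, for $i\ge2$.

An accepting path follows $u$ for some time, then reads $0$ where $u$ has $1$, and then reads arbitrary bits. So the accepted language is $L_u$.

The labels are distinct. A label $[0]_i$ of length one occurs only when $u_i=1$, and then no other label begins with $[0]_i$. So the labels form a code in $\mathcal P_2$.

Delete the useless edges and give each remaining edge its own symbol. This produces an RSDA, so $L_u\in\mathcal C(\mathcal{RSR},\mathcal P_2)$. The observation above completes the proof. □

## 6 Conclusions

For fixed $k$, the extensions of $\mathcal{DR}_k$ by strict prefix and strict suffix codes can be composed freely without losing polynomial time identifiability, although coarsest codes no longer exist. Linear independence of the Fox derivatives of the code words is sufficient, and this condition covers all compressed codes.

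Three questions remain.

1. Our error bound has degree $k+1$ in $l$ for alternating codes, while the bound of [17] for a single strict code is linear in $l$. Is the higher degree necessary?
2. Can a pair $(M,\varphi)$ be recovered in polynomial time from a sample of polynomial size?
3. Does the result extend to *elementary* codes, which cannot be factorized by fewer words of the free monoid? The code $\{ac,ad,bc,bd\}$ is elementary but not compressed, since $bd=(bc)(ac)^{-1}(ad)$.
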